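# One over-identifying restriction suffices for naïve GMM estimation of latent groups in panel data

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi and Okui (2024) show that minimizing a GMM objective function over group-specific coefficients and latent memberships fails under just-identification and can fail under over-identification. We determine how far this result extends for the group-wise objective function with $d$ regressors and $G$ groups. When the instrument–regressor moments are constant within groups, a no-cancellation condition characterizes identification at rate $\sqrt{NT}$ for $T=O(N)$. It holds generically if and only if there are at least $d+G$ instruments ($G$ if $d=1$). We then construct $d+1$ instruments that work with homogeneous, grouped, or unit-specific first stages. With independent units, strong unit-level first stages, light-tailed errors uncorrelated beyond a known lag, and $\log N=o(T)$, the naïve estimator is asymptotically equivalent to an oracle and misclassifies $O_p(\sqrt N/T)$ units. The same moments yield a confidence set whose asymptotic coverage requires no group separation, instrument strength, or long panel. For $T=o(\sqrt N)$, we prove that no confidence set for the memberships with this uniform coverage can have diameter of smaller order than $\sqrt N/T$, even under i.i.d. Gaussian errors.

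## 1 Introduction

This paper studies a linear panel data model with $d$ possibly endogenous regressors, whose coefficient vector takes one value in each of $G$ latent groups. We ask how many instrumental variables (IVs) are needed before the coefficients and memberships can be estimated by minimizing a generalized method of moments (GMM) objective function over both.

Choi and Okui (2024; hereafter CO) call this the naïve approach and advise against it. With $d$ IVs, any partition of the units can be made to fit exactly. With more IVs and two groups, they find spurious zeros of the limiting objective function under a null-space condition, which covers the homogeneous first stage. They then develop two-stage procedures and prove their consistency. Their analysis leaves open whether the naïve approach fails in every over-identified model, and whether a choice of IVs can prevent the failure.

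We first take the IVs as given and suppose that their cross-moments with the regressors are constant within groups. The group-wise naïve estimator is $\sqrt{NT}$-consistent if the moment violations of different groups cannot cancel. If they can, and $T=O(N)$, parameter values at distance of order at least $(NT)^{-1/4}$ from the truth also have a bounded $J$ statistic. Cancellation is generically impossible exactly when there are at least $d+G$ IVs, or $G$ IVs if $d=1$.

Our main construction needs only $d+1$ IVs, whatever the number of groups. They are the jackknife fitted values of the regressors and of the *dependent variable*, from unit-by-unit regressions on the original IVs. Suppose that units are independent, each has a strong first stage, the errors have light tails and are uncorrelated beyond a known lag, and $\log N=o(T)$. The naïve estimator is then asymptotically equivalent to the IV estimator that knows both the groups and the first stage. Thus CO's result for just-identified models cannot be extended to even one over-identifying restriction.

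This estimator misclassifies $O_p(\sqrt N/T)$ units. When $T=o(\sqrt N)$ and a variance condition holds, this order is exact, and the probability of perfect classification tends to $2^{-G}$.

A benefit of the naïve moments is that their number is fixed. We can therefore test every pair of coefficients and memberships using chi-squared and normal critical values. The resulting confidence set has uniform asymptotic coverage under cross-sectional independence, the moment conditions, and a tail bound. Under the stronger conditions above and $T(\log N)^4=o(N)$, its coefficients lie asymptotically within an oracle Wald ellipsoid.

Lastly, we show that the order $\sqrt N/T$ cannot be improved. If $T=o(\sqrt N)$, any confidence set for the memberships with the same uniform coverage has at least this diameter, with probability bounded away from zero. This holds under i.i.d. Gaussian errors and randomly drawn memberships, where CO's estimators can classify every unit correctly. Correct classification in such panels cannot be certified from the moment conditions alone.

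### Related literature

The closest work is CO, who build on Bonhomme and Manresa (2015) and adapt an argument of Hall, Han, and Boldea (2012) for structural breaks. Su, Shi, and Phillips (2016) use a separate GMM objective function for each unit, as does CO's unit-specific estimator. We know of no earlier consistency theorem for joint minimization of an objective function that pools moments within groups. Dzemski and Okui (2021) show, for least squares, that misclassification need not slow the convergence of the coefficients.

Jackknife IV estimation is studied by Angrist, Imbens, and Krueger (1999) and Chao et al. (2012). Our two test statistics are panel versions of the jackknife Anderson–Rubin statistic (Crudu, Mellace, and Sándor 2021; Mikusheva and Sun 2022) and the jackknife Lagrange multiplier statistic (Matsushita and Otsu 2024). We combine them in the manner of Berger and Boos (1994) and Chaudhuri and Zivot (2011). Ahn and Schmidt (1995) derive moment conditions from the absence of serial correlation. Hopkins and Li (2018) identify clusters by moment bounds on membership weights. Our contribution is to show that one pooled IV moment controls all $N$ memberships, and at what rate.

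For inference without group separation, Akgün and Okui (2025) condition on the estimated partition and target coefficients that depend on it. Their results are exact under Gaussianity with known covariance, or asymptotic with $N$ fixed. Nishi and Okui (2026) study unit-specific coefficients and discuss González-Casasús's bias-aware intervals, which use bounds on misclassification rates. Dzemski and Okui (2024) construct membership confidence sets from unit-level tests in long panels. Our set covers the structural coefficients and memberships jointly, allows endogeneity, and is valid for any $T$. Our lower bound has the same source as those for confidence balls in Li (1989) and Baraud (2004): a small change in a variance cannot be detected.

**Organization of the paper.** Section 2 gives the model. Section 3 treats given IVs, and Section 4 constructs new ones. Section 5 contains the confidence set and the lower bound. Section 6 concludes, and the Appendix gives the proofs.

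## 2 Model

For $i=1,\dots,N$ and $t=1,\dots,T$, we observe a scalar $y_{it}$, regressors $x_{it}\in\mathbb R^d$, and IVs $z_{it}\in\mathbb R^m$, with
$$
y_{it}=x_{it}'\beta_i^0+u_{it},\qquad \beta_i^0=\beta^0_{g_i^0}.
$$
The memberships $\gamma^0=(g_i^0)_{i\le N}$ take values in $\mathbb G=\{1,\dots,G\}$, where $G\ge2$ is known. Group $g$ has $N_g$ members. Coefficients lie in a compact set $\mathcal B\subset\mathbb R^d$. Limits are taken as $N\to\infty$ with $T=T(N)$ and $d,m,G$ fixed. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $c,C$ for positive constants that may change between occurrences.

Given IVs $w_{it}$, the naïve estimator minimizes
$$
Q(\beta,\gamma)=\sum_{g\in\mathbb G}S_g'\hat W_gS_g,\qquad
S_g=\sum_{i:g_i=g}\frac1T\sum_{t=1}^Tw_{it}(y_{it}-x_{it}'\beta_g),
\tag{1}
$$
over $\mathcal B^G\times\mathbb G^N$. Up to the factor $T^2$, this is equation (3) of CO.

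Let $k(\gamma,\gamma')$ be the number of units on which two membership structures disagree, minimized over relabelings. Put $k(\gamma)=k(\gamma,\gamma^0)$.

**Assumption 1.**

(a) The vectors $\beta_1^0,\dots,\beta_G^0$ are fixed, distinct, and interior to $\mathcal B$.

(b) Each $N_g/N$ has a positive limit.

(c) Each $\hat W_g$ is symmetric and has a positive definite, nonrandom probability limit.

## 3 When does the naïve approach work?

In this section, $w_{it}=z_{it}$.

### 3.1 An exact condition

**Assumption 2.** There are fixed $m\times d$ matrices $M_1,\dots,M_G$ such that
$$
E_i=\Big(\frac1T\sum_tz_{it}u_{it},\ \ \frac1T\sum_tz_{it}x_{it}'-M_{g_i^0}\Big)
$$
satisfies (a) $\max_i\|E_i\|=o_p(1)$ and (b) $\sum_{i\in I}E_i=O_p(\sqrt{N/T})$ for every nonrandom sequence of sets $I$.

This holds, for example, if the $E_i$ are independent with mean zero, $\sqrt TE_i$ has bounded moments of some order $r\ge2$, and $NT^{-r/2}\to0$.

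Consider a cluster with coefficient $b$ and mass $p_h\ge0$ from each true group $h$. Define
$$
F(p,b)=\sum_hp_hM_h(\beta_h^0-b),\qquad \bar F(p,b)=\sum_hp_h\|\beta_h^0-b\|.
$$
The *no-cancellation condition* is that, for some $c>0$,
$$
\|F(p,b)\|\ge c\,\bar F(p,b)\quad\text{for all }p\in[0,\infty)^G,\ b\in\mathcal B.
\tag{NC}
$$
A *spurious zero* is a pair in this domain with $F(p,b)=0$ and $\bar F(p,b)>0$.

We say that a sequence $(\beta,\gamma)$ *fits* if $Q(\beta,\gamma)=O_p(N/T)$, so that its $J$ statistic is bounded in probability. The true value fits, and hence so does every minimizer. Let $L(\beta,\gamma)=N^{-1}\sum_i\|\beta_{g_i}-\beta_i^0\|$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) Under (NC), every sequence that fits has $L=O_p((NT)^{-1/2})$.*

*(b) If (NC) fails and $T=O(N)$, some nonrandom sequence fits and has $L\ge c(NT)^{-1/4}$ for large $N$. If there is a spurious zero, it can be chosen with $L\ge c$.*

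Since $\min_g\|\beta_g-\beta_h^0\|\le(N/N_h)L$, part (a) gives $\sqrt{NT}$-consistency up to relabeling. Part (b), like Theorem 3 of CO, concerns what the objective function can distinguish. It does not locate the exact minimizer.

### 3.2 An order condition

**Theorem 2.** *Fix $\beta^0$ satisfying Assumption 1(a). Let $m^*=G$ if $d=1$ and $m^*=d+G$ if $d\ge2$. If $m\ge m^*$, then (NC) holds for Lebesgue-almost every $(M_1,\dots,M_G)$. If $m<m^*$, a spurious zero exists on a nonempty open set of $(M_1,\dots,M_G)$.*

CO's condition $(M_2-M_1)(\beta_2^0-\beta_1^0)=0$ defines a set of measure zero. Theorem 2 extends the failure to an open set below $m^*$, and rules out such an extension from $m^*$ on.

Fewer IVs can suffice when they have a special structure. Suppose that $m=d+1$ and
$$
M_g=(I_d,\beta_g^0)'\,\Sigma_g,\qquad \Sigma_g\text{ positive definite}.
\tag{2}
$$
Then $(-b',1)F(p,b)=\sum_hp_h(\beta_h^0-b)'\Sigma_h(\beta_h^0-b)$ has no negative terms. Lemma A1 shows that (NC) holds for every $G$.

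**Remark 1 (Dynamic panels).** Take a stationary panel AR(1) model with fixed effects and innovation variance $\sigma_g^2>0$ in group $g$. In the differenced equation, the IVs $(y_{i,t-2},y_{i,t-3})'$ give $M_g=-\sigma_g^2(1+\beta_g^0)^{-1}(1,\beta_g^0)'$. This is (2) up to a common sign. Under Assumptions 1 and 2, two lags therefore suffice for any number of groups. The link between autocovariances and moments of a heterogeneous autoregressive coefficient goes back to Robinson (1978).

**Remark 2 (Full pooling).** CO also consider an objective function based on $\sum_gS_g$ alone. No condition on the $M_g$ rescues it. Let $\bar\beta=G^{-1}\sum_g\beta_g^0$ and $\beta_g=\bar\beta+(1+\epsilon)(\beta_g^0-\bar\beta)$ for small $\epsilon>0$. Assign the share $(\mathbf 1\{g=h\}+\epsilon/G)/(1+\epsilon)$ of group $h$ to cluster $g$. The average coefficient assigned to group $h$ is then $\beta_h^0$, so the limiting pooled moment is zero.

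## 4 One over-identifying restriction is enough

We now construct IVs with the structure (2), allowing $\Sigma$ to vary by unit. From here on, we condition on the original IVs and treat them as nonrandom.

### 4.1 The instruments

Stack the observations on unit $i$ into $y_i,X_i,Z_i,u_i$. Let $P_i$ be the orthogonal projection onto the columns of $Z_i$. Fix $\ell\ge0$, and obtain $A_i$ from $P_i$ by setting the entries with $|t-s|\le\ell$ to zero. The IVs used in (1) are
$$
w_{it}=\sum_{s=1}^TA_{i,ts}\,(x_{is}',y_{is})'\in\mathbb R^{d+1}.
\tag{3}
$$

To see what the last IV does, define
$$
s_i(b)=\frac1TX_i'A_i(y_i-X_ib),\qquad q_i(b)=\frac1T(y_i-X_ib)'A_i(y_i-X_ib).
$$
The first $d$ entries of $S_g$ are $\sum_{g_i=g}s_i(\beta_g)$, and
$$
(-\beta_g',1)S_g=\sum_{g_i=g}q_i(\beta_g).
\tag{4}
$$
At its true coefficient, a unit contributes noise of order $1/T$ to (4). At a well-separated wrong coefficient, it contributes a positive amount of order one. Classification errors therefore cannot offset each other. If $A_i$ is replaced by $P_i$, the sum of (4) over $g$ is proportional to the objective function in Remark 3 of CO.

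### 4.2 Asymptotic properties

**Assumption 3.** For a fixed constant $K$:

(a) The pairs $(X_i,u_i)$ are independent across $i$.

(b) $\mathbb E[u_{it}x_{is}]=0$ and $\mathbb E[u_{it}u_{is}]=0$ whenever $|t-s|>\ell$.

(c) $\mathbb E\exp\{\|(X_i,u_i)\|^2/(KT)\}\le2$.

Part (b) gives $\mathbb E[w_{it}u_{it}]=0$. It allows heteroskedasticity and contemporaneous endogeneity that vary over units and periods. Taking $\ell=1$ accommodates first differences of serially independent errors.

**Assumption 4.** The first stage is $X_i=Z_i\Pi_i+V_i$ with nonrandom $\Pi_i$, and:

(a) Every column $\varepsilon$ of $(u_i,V_i)$ satisfies $\mathbb Ee^{a'\varepsilon}\le e^{C\|a\|^2}$ for all $a\in\mathbb R^T$.

(b) The eigenvalues of $\Sigma_i=T^{-1}\Pi_i'Z_i'Z_i\Pi_i$ lie in $[c,C]$.

(c) $\tau_N=\max_{i,t}P_{i,tt}\to0$ and $\log N=o(T)$.

(d) $N^{-1}\sum_{g_i^0=g}\Sigma_i\to\bar\Sigma_g$ and $(NT)^{-1}\sum_{g_i^0=g}\operatorname{Var}(\Pi_i'Z_i'u_i)\to\Omega_g$, where $\Omega_g$ is positive definite.

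Part (a) holds for centered Gaussian errors with uniformly bounded spectral densities. Part (b) requires a strong first stage for each unit, but leaves the pattern of the $\Pi_i$ unrestricted. All four simulation designs in Section 6 of CO satisfy Assumptions 3 and 4 almost surely when $\log N=o(T)$.

Our benchmark is the infeasible estimator that uses the true groups and first stage:
$$
\beta_g^*=\Big(\sum_{g_i^0=g}\Pi_i'Z_i'X_i\Big)^{-1}\sum_{g_i^0=g}\Pi_i'Z_i'y_i.
$$

**Theorem 3.** *Let $(\hat\beta,\hat\gamma)$ minimize (1) with the IVs (3). The following hold after relabeling.*

*(a) Under Assumptions 1 and 4(a)–(c), $\hat\beta\to_p\beta^0$ and $k(\hat\gamma)/N\to_p0$.*

*(b) Under Assumptions 1, 3, and 4,*
$$
\sqrt{NT}(\hat\beta_g-\beta_g^*)\to_p0,\qquad
\sqrt{NT}(\hat\beta_g-\beta_g^0)\to_d\mathcal N(0,\bar\Sigma_g^{-1}\Omega_g\bar\Sigma_g^{-1}).
$$
*Part (b) also holds for any sequence with $Q=o_p(N/T)$.*

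Consistency thus needs neither cross-sectional independence nor a known lag. The limit distribution does not depend on the weighting matrices.

**Theorem 4.** *Let Assumptions 1, 3, and 4 hold, and let $(\hat\beta,\hat\gamma)$ minimize (1) with the IVs (3).*

*(a) $k(\hat\gamma)=O_p(\sqrt N/T)$. In particular, $\Pr(k(\hat\gamma)=0)\to1$ if $T/\sqrt N\to\infty$.*

*(b) If $T/\sqrt N\to0$ and $\min_i\operatorname{Var}(u_i'A_iu_i)\ge c$, then*
$$
\Pr(k(\hat\gamma)=0)\to2^{-G},\qquad
\lim_{\epsilon\downarrow0}\liminf_{N\to\infty}\Pr\big(k(\hat\gamma)\ge\epsilon\sqrt N/T\big)=1-2^{-G}.
$$

The variance condition holds for serially independent errors with variances bounded away from zero. The limit $2^{-G}$ arises because (4) is negative in each true group with probability tending to one half. When it is negative, the minimizer imports units from other groups to raise it.

**Remark 3.** Under correct classification and i.i.d. errors, CO's unit-specific estimator has a many-instrument bias of order $1/T$, since $\mathbb E[X_i'P_iu_i]=\operatorname{rank}(Z_i)\,\mathbb E[v_{it}u_{it}]$. The jackknife removes this bias. Applying jackknife IV within CO's estimated groups also gives the limit in Theorem 3(b), whenever those groups are correct with probability tending to one. The next section shows what the naïve moments offer when this cannot be assumed.

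## 5 Inference and a lower bound

### 5.1 A confidence set

We allow fractional memberships $a=(a_{ig})$, with $a_{ig}\ge0$ and $\sum_ga_{ig}=1$, and identify $\gamma$ with its array of indicators. Let $\kappa_N=(\log N)^2$ and define
$$
\hat s_g=\sum_ia_{ig}s_i(\beta_g),\qquad
\hat V_g=\kappa_N^2I_d+\sum_ia_{ig}s_i(\beta_g)s_i(\beta_g)',
$$
$$
\mathrm{LM}(\beta,a)=\sum_g\hat s_g'\hat V_g^{-1}\hat s_g,\qquad
\mathrm{AR}(\beta,a)=\frac{\sum_{i,g}a_{ig}q_i(\beta_g)}{\{\kappa_N^2+\sum_{i,g}a_{ig}q_i(\beta_g)^2\}^{1/2}}.
$$
Fix $\alpha_1,\alpha_2>0$ with $\alpha=\alpha_1+\alpha_2<1/2$. Using chi-squared and standard normal quantiles, set
$$
\mathcal C=\big\{(\beta,a):\ \beta\in\mathcal B^G,\ \ \mathrm{LM}\le\chi^2_{dG,1-\alpha_1},\ \ \mathrm{AR}\le z_{1-\alpha_2}\big\}.
$$

Let $\mathcal P_N$ contain all specifications satisfying Assumption 3, with arbitrary $\beta^0\in\mathcal B^G$ and $\gamma^0$. Groups may coincide or be empty, and the IVs may be irrelevant. We measure distance from the truth by
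$$
U(\beta,a)=\min_{\sigma}\Big\{\sum_i(1-a_{i,\sigma(g_i^0)})+N\sum_g\|\beta_{\sigma(g)}-\beta_g^0\|^2\Big\},
$$
where $\sigma$ ranges over permutations. Note that $k(\gamma)\le U(\beta,\gamma)$. Suprema over an empty set are zero.

**Theorem 5.**

*(a) For any sequences of $T$ and of IVs, $\liminf_N\inf_{\mathcal P_N}\Pr((\beta^0,\gamma^0)\in\mathcal C)\ge1-\alpha$.*

*(b) Under Assumptions 1(a)–(b), 3, and 4, $\sup_{\mathcal C}U=O_p(\sqrt N/T+\kappa_N)$. If also $T\kappa_N^2=o(N)$, then, relabeling each element of $\mathcal C$,*
$$
\sup_{(\beta,a)\in\mathcal C}\ NT\sum_g(\beta_g-\beta_g^*)'\bar\Sigma_g\Omega_g^{-1}\bar\Sigma_g(\beta_g-\beta_g^*)\le\chi^2_{dG,1-\alpha_1}+o_p(1).
$$

Under the conditions of (b), the only first-order cost of robustness is the use of $\alpha_1$ in place of $\alpha$, and $\alpha_2$ may be chosen small. The term $\kappa_N$ protects against degenerate variances and will make the set conservative in small samples.

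**Remark 4 (Computation).** The map $(s,V)\mapsto s'V^{-1}s$ is convex and the square root is concave. For fixed $\beta$, the constraints on $a$ therefore define a convex set. Testing a value of $\beta$ avoids the combinatorial problem noted in Remark 1 of CO.

### 5.2 The order $\sqrt N/T$ cannot be improved

Fix $\beta^0$ satisfying Assumption 1(a), and $Z_i,\Pi_i$ with $\|\Sigma_i\|\le C$. For $\theta\in\mathbb G^N$, let $\mathbb P_\theta$ be the law of the data with memberships $\theta$ and i.i.d. centered Gaussian errors $(u_{it},v_{it}')'$. Their covariance matrix is fixed, with $\operatorname{Var}(u_{it}\mid v_{it})>0$. Take $K$ in Assumption 3 larger than a constant depending only on $C$, $\mathcal B$, and this matrix.

Membership sets are understood to be closed under relabeling, and their diameter is measured by $k(\cdot,\cdot)$.

**Theorem 6.** *Let $T=o(\sqrt N)$. Let $\hat\Gamma\subseteq\mathbb G^N$ be any confidence set with $\liminf_N\inf_{\mathcal P_N}\Pr(\gamma^0\in\hat\Gamma)\ge1-\alpha$. For every $\delta>0$, there is $c>0$ such that*
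$$
\liminf_{N\to\infty}\ \frac1{G^N}\sum_{\theta\in\mathbb G^N}\mathbb P_\theta\big(\operatorname{diam}\hat\Gamma\ge c\sqrt N/T\big)\ge1-2\alpha-\delta.
$$

The integer memberships in $\mathcal C$ attain this order when Assumptions 4(b)–(c) hold and $T\le\sqrt N/(\log N)^2$.

The proof lets a fraction of order $1/(\sqrt NT)$ of the units behave as if they belonged to another group. This creates serial correlation in the structural errors, which an undetectable change in the error covariance cancels. The resulting errors are serially uncorrelated but dependent. The theorem therefore does not apply to confidence sets that need only be valid under serial independence or mixing.

## 6 Conclusion

The failure of the group-wise naïve approach depends on the IVs. With moments that are constant within groups, $d+G$ generic IVs prevent it. With strong unit-level first stages and light tails, $d+1$ constructed IVs do, and CO's Theorem 1 shows that $d$ cannot. For independent units and errors uncorrelated beyond a known lag, the construction also gives oracle estimation and uniformly valid inference. Its membership confidence set has the optimal order of diameter when $\log N\ll T\le\sqrt N/(\log N)^2$. We have not treated time-varying group effects or the selection of $G$.

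## Appendix A: Proofs of theorems

### A.1 Lemmas

Let $\Delta=\min_{g\ne h}\|\beta_g^0-\beta_h^0\|$. Call $\beta$ *matched* if each $\beta_h^0$ is within $\Delta/3$ of some $\beta_g$. A matched $\beta$ can be relabeled so that
$$
\|\beta_g-\beta_g^0\|\le\Delta/3,\qquad \|\beta_g-\beta_h^0\|\ge2\Delta/3\quad(h\ne g).
\tag{A1}
$$

**Lemma A1.** *Let Assumption 1(a) hold. If (NC) fails and there is no spurious zero, then for some $g$ there are $v\in\mathbb R^d$ and $\epsilon_h\ge0$ $(h\ne g)$, not all zero, with*
$$
M_gv=\sum_{h\ne g}\epsilon_hM_h(\beta_h^0-\beta_g^0).
\tag{A2}
$$
*Moreover, (2) implies (NC).*

For Sections 4 and 5, put $r_N=\sqrt N/T$, $s_i=s_i(\beta_i^0)$, $q_i=q_i(\beta_i^0)$, and $\hat\Sigma_i=T^{-1}X_i'A_iX_i$. Since $A_i$ is symmetric, writing $\delta=\beta_i^0-b$ gives
$$
s_i(b)=s_i+\hat\Sigma_i\delta,\qquad q_i(b)=q_i+2\delta's_i+\delta'\hat\Sigma_i\delta.
\tag{A3}
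$$
Let $\bar s_g,\bar q_g,H_g$ be the sums of $s_i,q_i,\hat\Sigma_i$ over true group $g$. Define
$$
\tilde\beta_g=\beta_g^0+H_g^{-1}\bar s_g,\qquad
\xi_N=\frac1N\sum_g\|\bar s_g\|^2,\qquad
\eta_N=\max_i\big(\|\hat\Sigma_i-\Sigma_i\|+\|s_i\|+|q_i|\big).
$$

**Lemma A2.** *Let Assumptions 1(a)–(b) and 4(a)–(c) hold.*

*(a) $\eta_N=o_p(1)$, $\mathbb E\|\sqrt Ts_i\|^4\le C$, and $\mathbb E|Tq_i|^4\le C$.*

*(b) Under Assumption 3, $\bar q_g=O_p(r_N)$ and $\xi_N=O_p(1/T)$.*

*(c) Under Assumptions 3 and 4(d), $H_g/N\to_p\bar\Sigma_g$ and $(T/N)\sum_{g_i^0=g}s_is_i'\to_p\Omega_g$. Also, $\tilde\beta_g$ satisfies both limits in Theorem 3(b).*

**Lemma A3.** *Under Assumptions 1(a)–(b) and 4(b), there is $\eta_0>0$ such that, for large $N$ and on the event $\{\eta_N\le\eta_0\}$, every $\beta\in\mathcal B^G$ and every fractional $a$ satisfy*
$$
c\,U(\beta,a)\le\sum_{i,g}a_{ig}q_i(\beta_g)-\sum_iq_i+C\xi_N.
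\tag{A4}
$$
*Under the labeling that attains $U$, they also satisfy*
$$
\|\hat s_g-H_g(\tilde\beta_g-\beta_g)\|\le CU(\beta,a).
\tag{A5}
$$

**Lemma A4.** *For each $N$, let $\zeta_1,\dots,\zeta_N$ be independent centered vectors of fixed dimension with $\mathbb Ee^{\|\zeta_i\|/K'}\le2$. Let $J=\kappa_N^2I+\sum_i\mathbb E\zeta_i\zeta_i'$. Then $J^{-1/2}(\kappa_N^2I+\sum_i\zeta_i\zeta_i')J^{-1/2}\to_pI$. Every subsequence has a further subsequence along which $J^{-1/2}\sum_i\zeta_i\to_d\mathcal N(0,\Omega)$ for some $\Omega\preceq I$.*

### A.2 Proofs of lemmas

#### Proof of Lemma A1

Both $F$ and $\bar F$ are homogeneous in $p$. We can thus take $(p^n,b^n)\to(p,b)$, with $p^n$ in the unit simplex, such that $\|F(p^n,b^n)\|/\bar F(p^n,b^n)\to0$. Then $F(p,b)=0$. There is no spurious zero, so $\bar F(p,b)=0$, which forces $p_g=1$ and $b=\beta_g^0$ for some $g$.

Let $t_n=\sum_{h\ne g}p_h^n+\|b^n-\beta_g^0\|$. We have $0<\bar F(p^n,b^n)\le Ct_n$, so $F(p^n,b^n)/t_n\to0$. Along a subsequence, $p_h^n/t_n\to\epsilon_h$ and $(b^n-\beta_g^0)/t_n\to v$, with $\sum_{h\ne g}\epsilon_h+\|v\|=1$. Passing to the limit gives (A2).

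Under (2), the identity following that display excludes spurious zeros. Multiplying (A2) by $(-\beta_g^{0\prime},1)$ gives
$$
0=\sum_{h\ne g}\epsilon_h(\beta_h^0-\beta_g^0)'\Sigma_h(\beta_h^0-\beta_g^0).
$$
Hence all $\epsilon_h$ vanish, and then $v=0$. So (NC) holds. ∎

#### Proof of Lemma A2

We have $|P_{i,ts}|\le(P_{i,tt}P_{i,ss})^{1/2}$. Cauchy–Schwarz along each deleted diagonal gives, for all vectors $f,\tilde f$,
$$
|f'(A_i-P_i)\tilde f|\le(2\ell+1)\Big(\sum_tP_{i,tt}f_t^2\Big)^{1/2}\Big(\sum_tP_{i,tt}\tilde f_t^2\Big)^{1/2}.
\tag{A6}
$$
In particular, $\|A_i-P_i\|_2\le(2\ell+1)\tau_N$ and $\|A_i\|_2\le2\ell+2$.

Let $\varepsilon,\tilde\varepsilon$ be columns of $(u_i,V_i)$. Both $\|P_i\varepsilon\|^2$ and $\sum_tP_{i,tt}\varepsilon_t^2$ are weighted sums of squared sub-Gaussian variables, with total weight at most $m$. By (A6), $\varepsilon'A_i\tilde\varepsilon$ has bounded sub-exponential norm. For a column $\mu$ of $Z_i\Pi_i$, the sub-Gaussian norms of $\mu'A_i\varepsilon$ and $\mu'(A_i-P_i)\varepsilon$ are at most $C\sqrt T$ and $C\tau_N\sqrt T$, respectively.

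Substituting $X_i=Z_i\Pi_i+V_i$ gives the moment bounds in (a). A union bound gives
$$
\eta_N=O(\tau_N)+O_p\big(\sqrt{\log N/T}+\log N/T\big)=o_p(1).
$$

Under Assumption 3, the $(s_i,q_i)$ are independent and centered. Part (b) follows from their variances.

For (c), $\eta_N=o_p(1)$ gives the limit of $H_g/N$. Let $s_i^*=T^{-1}\Pi_i'Z_i'u_i$, which is centered. The bounds above show that $T\,\mathbb E\|s_i-s_i^*\|^2\le C(\tau_N^2+1/T)$. Hence
$$
\sqrt{T/N}\sum_{g_i^0=g}(s_i-s_i^*)\to_p0,\qquad (T/N)\sum_{g_i^0=g}\mathbb Es_is_i'\to\Omega_g.
$$
The fourth-moment bound gives the law of large numbers for $s_is_i'$. By Lyapunov's theorem, it also gives $\sqrt{T/N}\,\bar s_g\to_d\mathcal N(0,\Omega_g)$. Finally, $(NT)^{-1}\sum_{g_i^0=g}\Pi_i'Z_i'X_i\to_p\bar\Sigma_g$. The definitions of $\tilde\beta_g$ and $\beta_g^*$ now yield the two limits. ∎

#### Proof of Lemma A3

For small $\eta_0$, all $\hat\Sigma_i$ have eigenvalues in $[c,C]$. Put $\delta_{ig}=\beta_i^0-\beta_g$. By (A3),
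$$
R:=\sum_{i,g}a_{ig}q_i(\beta_g)-\sum_iq_i\ \ge\ c\sum_{i,g}a_{ig}\|\delta_{ig}\|^2+2\sum_{i,g}a_{ig}\delta_{ig}'s_i.
$$
If $\beta$ is not matched, all members of some true group have $\|\delta_{ig}\|>\Delta/3$ for every $g$. Then $R\ge(c-C\eta_0)N$, while $U\le CN$. This proves (A4) in that case.

If $\beta$ is matched, use the labeling (A1). Put $\delta_g=\beta_g^0-\beta_g$ and $k=\sum_i(1-a_{i,g_i^0})$. Moving one unit of mass from its correct cluster to a wrong one raises the squared distance by at least $\Delta^2/3$. It changes the linear term by at most $C\eta_0$. Thus
$$
R\ge c\sum_gN_g\|\delta_g\|^2+(c\Delta^2/3-C\eta_0)k-2\sum_g\|\delta_g\|\,\|\bar s_g\|.
$$
Take $\eta_0$ small and use $2\|\delta_g\|\|\bar s_g\|\le(c/2)N_g\|\delta_g\|^2+C\|\bar s_g\|^2/N$. This proves (A4).

For (A5), note that $\sum_{g_i^0=g}s_i(\beta_g)=H_g(\tilde\beta_g-\beta_g)$. Also, $\|s_i(b)\|\le C$ on $\mathcal B$, and $\sum_i|a_{ig}-\mathbf 1\{g_i^0=g\}|\le U$. ∎

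#### Proof of Lemma A4

Let $\tilde\zeta_i=J^{-1/2}\zeta_i$. Then $\sum_i\mathbb E\tilde\zeta_i\tilde\zeta_i'\preceq I$ and $\|\tilde\zeta_i\|\le\|\zeta_i\|/\kappa_N$. The event $\{\|\zeta_i\|>4K'\log N\}$ has probability at most $2N^{-4}$. Splitting on it and using Cauchy–Schwarz gives
$$
\sum_i\mathbb E\|\tilde\zeta_i\|^4\le C(\log N/\kappa_N)^2+C/(N\kappa_N^4)\to0.
$$
Chebyshev's inequality proves the first claim. For the second, pass to a subsequence on which $\sum_i\mathbb E\tilde\zeta_i\tilde\zeta_i'$ converges to some $\Omega$. Apply Lyapunov's theorem to each linear combination with positive limiting variance. The other linear combinations tend to zero in probability. ∎

### A.3 Proof of Theorem 1

Write $E_i=(e_i,\tilde E_i)$ and $\eta=\max_i\|E_i\|$. Let $n_g\in\mathbb R^G$ count the members of each true group in cluster $g$. Then
$$
S_g=F(n_g,\beta_g)+\sum_{g_i=g}\tilde E_i(\beta_i^0-\beta_g)+\sum_{g_i=g}e_i.
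\tag{A7}
$$

(a) We have $k(\gamma)\le CNL$. This follows from (A1) if $\beta$ is matched, and from $L\ge c$ otherwise. Comparing the clusters with the true groups gives
$$
\sum_g\Big\|\sum_{g_i=g}e_i\Big\|\le\sum_g\Big\|\sum_{g_i^0=g}e_i\Big\|+2\eta\,k(\gamma).
$$
By (NC) and (A7), uniformly in $(\beta,\gamma)$,
$$
\sum_g\|S_g\|\ge(c-C\eta)NL-O_p(\sqrt{N/T}).
$$
The left side is $O_p(\sqrt{N/T})$ for a sequence that fits, and $\eta=o_p(1)$. This proves (a).

(b) For nonrandom $(\beta,\gamma)$, the last two terms in (A7) are $O_p(\sqrt{N/T})$. It suffices to make each $F(n_g,\beta_g)$ of this order. Rounding errors of order one are allowed because $T=O(N)$.

Suppose that $(p,b)$ is a spurious zero. Let $n^*=\min_{p_h>0}N_h/p_h$, attained at $g$. Give cluster $g$ the coefficient $b$ and $\lfloor n^*p_h\rfloor$ members of each group $h$. This uses all of group $g$. Leave the remaining units in their own clusters, with their true coefficients. Then $F=O(1)$ in cluster $g$ and $F=0$ in the others. Moreover, $NL\ge n^*\bar F(p,b)-C\ge cN$.

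If there is no spurious zero, take (A2) and let $t=(NT)^{-1/4}$. Add $\lfloor N_gt\epsilon_h\rfloor$ members of each group $h\ne g$ to group $g$, and give this cluster the coefficient $\beta_g^0+tv$. Leave the rest at the truth. The terms linear in $t$ cancel, so $F=O(Nt^2+1)=O(\sqrt{N/T})$. Since $Nt\to\infty$, we have $L\ge ct$. ∎

### A.4 Proof of Theorem 2

Let $m\ge m^*$. If $d=1$, the vectors $M_1,\dots,M_G$ are linearly independent almost everywhere, which gives (NC).

If $d\ge2$, consider the pairs $(p,b)\in\mathbb R^G\times\mathbb R^d$ with $\sum_hp_h=1$ and $p_h(\beta_h^0-b)\ne0$ for some $h$. They form a manifold of dimension $G-1+d$. At each pair, the linear map $M\mapsto F(p,b)$ is onto $\mathbb R^m$. The solutions $(M,p,b)$ of $F=0$ thus form a manifold of dimension
$$
Gmd+G-1+d-m<Gmd.
$$
Its projection on $M$ has measure zero. Also, the $m\times(d+G-1)$ matrix with columns $M_g$ and $M_h(\beta_h^0-\beta_g^0)$, $h\ne g$, has full column rank almost everywhere. This excludes (A2), and Lemma A1 gives (NC).

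Let $m<m^*$. Take $p=(1,\dots,1)$ and an interior point $b$ with every $\delta_h=\beta_h^0-b$ nonzero. If $d\ge2$, also take $\delta_1,\delta_2$ linearly independent. Choose $v_1,\dots,v_G\in\mathbb R^m$ that sum to zero and span a space of dimension $\min(m,G-1)$. Choose $M_h$ with $M_h\delta_h=v_h$. Then $F(p,b)=0$, and its derivative in $(p,b)$ is
$$
\Big(v_1,\dots,v_G,\ -\sum_hM_h\Big).
$$
For $d=1$, this has rank $m$. For $d\ge2$, we may add to $M_1$ any matrix that annihilates $\delta_1$, and to $M_2$ any matrix that annihilates $\delta_2$. Since $\delta_1^\perp+\delta_2^\perp=\mathbb R^d$, this makes $\sum_hM_h$ arbitrary without changing the $v_h$. As $m\le G-1+d$, the derivative can again be given rank $m$.

The implicit function theorem gives a zero near $(p,b)$ for every nearby $M$. It has $\bar F>0$ and so is spurious. ∎

### A.5 Proof of Theorem 3

By (4), (A4), and (A5), with probability tending to one, every $(\beta,\gamma)$ satisfies, after relabeling,
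$$
U\le C\Big(\sqrt Q+\Big|\sum_iq_i\Big|+\xi_N\Big),\qquad
N\|\beta_g-\tilde\beta_g\|\le C(\sqrt Q+U).
\tag{A8}
$$

(a) Lemma A2(a) and the triangle inequality give $Q(\beta^0,\gamma^0)=O_p(N^2/T)$ and $|\sum_iq_i|+\xi_N=O_p(N/T)$. Hence $U/N=O_p(T^{-1/2})$ at a minimizer.

(b) If $Q=o_p(N/T)$, Lemma A2(b) and (A8) give $\beta_g-\tilde\beta_g=o_p((NT)^{-1/2})$, because $r_N=o(\sqrt{N/T})$. Lemma A2(c) then gives both limits.

It remains to bound the minimum. With probability tending to one, $\tilde\beta\in\mathcal B^G$. At $(\tilde\beta,\gamma^0)$, we have $S_g=(0',\rho_g)'$, where
$$
\rho_g=\bar q_g-\bar s_g'H_g^{-1}\bar s_g=\bar q_g+O_p(1/T).
\tag{A9}
$$
Thus $\min Q=O_p(r_N^2)=o_p(N/T)$. ∎

### A.6 Proof of Theorem 4

Part (a) follows from $\min Q=O_p(r_N^2)$ and (A8).

For (b), fix $\Lambda\ge1$. Consider structures $\gamma$ that differ from $\gamma^0$ on $k\le\Lambda r_N$ units. The expansions below are uniform over these structures. Relabeling only permutes the weighting matrices, so the argument applies simultaneously to all $G!$ labelings.

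*Step 1: concentrating out the coefficients.* Let $H_g(\gamma)=\sum_{g_i=g}\hat\Sigma_i$. The strictly convex quadratic $b\mapsto\sum_{g_i=g}q_i(b)$ has a minimizer $b_g(\gamma)$ and a minimum $\rho_g(\gamma)$. At coefficient $b$, (A3) and (4) give
$$
S_g=\big(v',\ b_g(\gamma)'v+\rho_g(\gamma)\big)',\qquad v=H_g(\gamma)(b_g(\gamma)-b).
$$
As $b$ varies, $S_g$ traces the hyperplane $\nu_g'S=\rho_g(\gamma)$, where $\nu_g=(-b_g(\gamma)',1)'$. The minimum of $Q$ over unrestricted coefficients is therefore
$$
Q^c(\gamma)=\sum_g\omega_g(\gamma)\rho_g(\gamma)^2,\qquad \omega_g(\gamma)=(\nu_g'\hat W_g^{-1}\nu_g)^{-1}.
$$

*Step 2: expansion.* Since $\sum_{g_i=g}s_i(\tilde\beta_g)=O(k)$, we have
$$
b_g(\gamma)=\tilde\beta_g+O(k/N),\qquad \rho_g(\gamma)=\sum_{g_i=g}q_i(\tilde\beta_g)+O(k^2/N).
$$
Uniformly in $i$, $q_i(\tilde\beta_g)=(\beta_i^0-\beta_g^0)'\Sigma_i(\beta_i^0-\beta_g^0)+o_p(1)$. Let $D_g\ge0$ be the sum of these quadratic forms over cluster $g$. Then
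$$
\rho_g(\gamma)=\rho_g+D_g+o_p(1)k,\qquad ck\le\sum_gD_g\le Ck.
$$
The minimizing coefficients are within $O_p(r_N/N)$ of $\tilde\beta$, so they lie in $\mathcal B$ with probability tending to one. Also, $\omega_g(\gamma)=\omega_g+O(k/N)$, where $\omega_g=\omega_g(\gamma^0)$ has a positive probability limit. Consequently,
$$
Q^c(\gamma)-Q^c(\gamma^0)=\sum_g\omega_g(2\rho_gD_g+D_g^2)+o_p(1)\,kr_N.
\tag{A10}
$$

*Step 3: signs.* For small $\epsilon>0$, define
$$
\mathcal E_+=\{\min_g\rho_g\ge\epsilon r_N\},\qquad
\mathcal E_-=\{\min_g\rho_g\le-\epsilon r_N,\ \max_g|\rho_g|\le r_N/\epsilon\}.
$$
The $\bar q_g$ are independent and centered, with standard deviations of exact order $r_N$. They satisfy Lyapunov's condition. By (A9), the lower limits of $\Pr(\mathcal E_+)$ and $\Pr(\mathcal E_-)$ tend to $2^{-G}$ and $1-2^{-G}$ as $\epsilon\downarrow0$.

The next two statements hold outside events of vanishing probability. On $\mathcal E_+$, (A10) is positive whenever $k\ge1$, so a minimizer with $k\le\Lambda r_N$ has $k=0$.

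On $\mathcal E_-$, choose $g$ with $\rho_g\le-\epsilon r_N$. Move $\lfloor c_1\epsilon r_N\rfloor$ units from another group into it, with $c_1\le1$ small enough that $D_g\le\epsilon r_N$. Since $r_N\to\infty$, (A10) is at most $-c\epsilon^2r_N^2$. In contrast, (A10) is at least $-C\epsilon'r_N^2/\epsilon$ whenever $k\le\epsilon'r_N$. Taking $\epsilon'$ to be a small multiple of $\epsilon^3$ shows that every minimizer has $k>\epsilon'r_N$.

Let $\Lambda\to\infty$, using (a), and let $\epsilon\downarrow0$. Both claims follow. ∎

### A.7 Proof of Theorem 5

(a) Take any sequence of specifications in $\mathcal P_N$. By Assumption 3 and (A6), the $(s_i,q_i)$ are independent and centered, and both $\|s_i\|$ and $|q_i|$ are at most $(2\ell+2)\|(X_i,u_i)\|^2/T$.

Apply Lemma A4 to the vector in $\mathbb R^{dG}$ with $s_i$ in block $g_i^0$ and zeros elsewhere. Along subsequences, $\mathrm{LM}(\beta^0,\gamma^0)$ converges in distribution to $\|\mathcal N(0,\Omega)\|^2$ with $\Omega\preceq I$. This limit is stochastically no larger than $\chi^2_{dG}$.

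Applying the lemma to $q_i$ shows that the subsequential limits of $\mathrm{AR}(\beta^0,\gamma^0)$ are centered normal with variance at most one. By the portmanteau theorem, the two rejection probabilities have upper limits at most $\alpha_1$ and $\alpha_2$. The sequence was arbitrary, so the bound is uniform.

(b) Work on $\{\eta_N\le\eta_0\}$, with the labeling that attains $U$. On $\mathcal B$, the functions $s_i(\cdot)$ and $q_i(\cdot)$ are uniformly bounded and Lipschitz. Hence
$$
\sum_{i,g}a_{ig}q_i(\beta_g)^2\le2\sum_iq_i^2+CU=O_p(r_N^2)+CU.
$$
The AR constraint and (A4) imply, uniformly on $\mathcal C$,
$$
cU\le z_{1-\alpha_2}\{\kappa_N^2+O_p(r_N^2)+CU\}^{1/2}+O_p(r_N).
$$
Thus $\sup_{\mathcal C}U=O_p(r_N+\kappa_N)$. This bound does not use Assumption 4(d), and it depends on $\gamma^0$ only through a lower bound on the group shares. It therefore also covers the random memberships in Theorem 6.

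If $T\kappa_N^2=o(N)$, then $\sup_{\mathcal C}U=o_p(\sqrt{N/T})$ and $N/T\to\infty$. Uniformly on $\mathcal C$,
$$
\Big\|\hat V_g-\sum_{g_i^0=g}s_is_i'\Big\|\le C\kappa_N^2+CU+C\Big(U\sum_i\|s_i\|^2\Big)^{1/2}=o_p(N/T).
$$
So $(T/N)\hat V_g\to_p\Omega_g$ uniformly. By (A5) and Lemma A2(c),
$$
\sqrt{T/N}\,\hat s_g=(\bar\Sigma_g+o_p(1))\sqrt{NT}(\beta_g^*-\beta_g)+o_p(1).
$$
The LM constraint first shows that $\sqrt{NT}(\beta_g^*-\beta_g)$ is bounded in probability, uniformly on $\mathcal C$. It then gives the stated inequality. ∎

### A.8 Proof of Theorem 6

Under $\mathbb P_\theta$, we can write $y_i=X_i\beta^0_{\theta_i}+V_i\varrho+\varepsilon_i$. Here $\varrho$ is fixed, and $\varepsilon_i\sim\mathcal N(0,\sigma^2I_T)$ is independent of $V_i$, with $\sigma^2>0$. For a small $c_0>0$, put
$$
\epsilon=\frac{c_0}{\sqrt NT},\qquad \nu=\beta_1^0-\beta_2^0,\qquad \mu_i=Z_i\Pi_i\nu.
$$

*Step 1: an undetectable change.* Define $\mathbb P'_\theta$ in the same way as $\mathbb P_\theta$, except that
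$$
\varepsilon_i\sim\mathcal N\big(0,\ \sigma^2I_T-\epsilon(1-\epsilon)\mu_i\mu_i'\big)\quad\text{when }\theta_i\in\{1,2\}.
$$
Let $\lambda_i=\epsilon(1-\epsilon)\|\mu_i\|^2/\sigma^2\le Cc_0/\sqrt N$. For large $N$, we have $\lambda_i\le1/2$, so the covariance matrix is positive definite. Moreover,
$$
\mathrm{KL}(\mathbb P'_\theta\,\|\,\mathbb P_\theta)=\frac12\sum_{\theta_i\in\{1,2\}}\{-\lambda_i-\log(1-\lambda_i)\}\le\frac12\sum_i\lambda_i^2\le Cc_0^2.
$$
By Pinsker's inequality, we can fix $c_0$ so that the total variation distance is at most $\delta$ for every $\theta$.

*Step 2: alternatives in $\mathcal P_N$.* Given $\gamma$, generate $\theta$ by switching each label in $\{1,2\}$ to the other with probability $\epsilon$, independently across units. Then draw the data from $\mathbb P'_\theta$. We claim that the resulting law belongs to $\mathcal P_N$, with memberships $\gamma$ and coefficients
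$$
b_1=\beta_1^0-\epsilon\nu,\qquad b_2=\beta_2^0+\epsilon\nu,\qquad b_g=\beta_g^0\quad(g>2).
$$
These lie in $\mathcal B$ for large $N$. The units are independent, and those with $g_i>2$ are unchanged.

For $g_i\in\{1,2\}$, we have $\beta^0_{\theta_i}-b_{g_i}=\phi_i\nu$, where $|\phi_i|\le1$, $\mathbb E\phi_i=0$, and $\mathbb E\phi_i^2=\epsilon(1-\epsilon)$. The variable $\phi_i$ is independent of $(V_i,\varepsilon_i)$. The structural error is
$$
u_i=y_i-X_ib_{g_i}=\phi_iX_i\nu+V_i\varrho+\varepsilon_i,
$$
and it has mean zero. For $s\ne t$, we get $\mathbb E[u_{it}x_{is}]=0$ and
$$
\mathbb E[u_{it}u_{is}]=\epsilon(1-\epsilon)\mu_{it}\mu_{is}-\epsilon(1-\epsilon)\mu_{it}\mu_{is}=0.
$$
Finally, $\|(X_i,u_i)\|^2\le C(T+\|V_i\|^2+\|\varepsilon_i\|^2)$. The entries of $V_i$ and $\varepsilon_i$ are Gaussian with bounded variances, so Jensen's inequality gives Assumption 3(c) for large enough $K$. This proves the claim. The same bound shows that $\mathbb P_\theta$ belongs to $\mathcal P_N$, with memberships $\theta$.

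*Step 3: two structures must be covered.* Draw $\gamma$ uniformly from $\mathbb G^N$. Then $\theta$ is also uniform. If the data come from $\mathbb P'_\theta$, Step 2 gives $\Pr(\gamma\in\hat\Gamma)\ge1-\alpha-o(1)$.

Now draw the data from $\mathbb P_\theta$ instead. By Step 1, this probability falls by at most $\delta$. Coverage also gives $\Pr(\theta\in\hat\Gamma)\ge1-\alpha-o(1)$. Hence $\hat\Gamma$ contains both structures with probability at least $1-2\alpha-\delta-o(1)$.

The number of switches is binomial with mean $2c_0r_N/G$, which diverges and is $o(N)$. With probability tending to one, it exceeds $c_0r_N/G$, while every nontrivial relabeling produces at least $N/(2G)$ disagreements. Thus $k(\gamma,\theta)\ge c_0r_N/G$ with probability tending to one. The theorem follows with $c=c_0/G$. ∎
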